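# Learning Mixtures of Arbitrarily Many Unknown Causal Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation experiments often miss their intended targets, so their data pool many interventional distributions without labels. Kumar, Shiragur and Uhler showed that a mixture of single-node interventions on an unknown linear Gaussian structural equation model can be disentangled in polynomial time, provided the number of components is a constant.

We remove this restriction. Using mixture samples alone, and with no genericity assumption, our algorithm recovers the number of components and all their parameters to accuracy $\epsilon$. It takes $\mathrm{poly}(\Lambda)\,\epsilon^{-2}\log(1/\delta)$ samples and time, where $\Lambda$ bounds the dimension and conditioning of the instance and $\delta$ is the failure probability. The degree of the polynomial is an absolute constant, even when every node is intervened on. The result extends to multi-node interventions with nondegenerate noise and bounded overlap, where the number of components can be any fixed power of the dimension. A lower bound shows that the degree must grow with the overlap.

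## 1 Introduction

Experiments that perturb a system are the main source of evidence about its causal structure, but they do not always act where they are aimed. Gene editing, for instance, can affect sites other than the chosen one. Different units in one dataset may then have undergone different interventions. The resulting mixture has to be separated before standard methods for interventional data apply.

Kumar, Shiragur and Uhler [1] studied this problem for a linear Gaussian structural equation model (SEM) on $n$ variables with an unknown graph. They proved that effective single-node interventions have pairwise separated parameters, and then invoked the Gaussian mixture learner of Belkin and Sinha [2]. Their bound is polynomial only for a fixed number $K$ of components, which they list as a limitation. It therefore misses the basic case in which any node may be hit and $K=n+1$. Pairwise separation alone cannot close this gap, because general Gaussian mixtures can require a number of samples exponential in $K$ [3].

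**Our contributions.** First, we solve the problem of [1] in polynomial time for every $K$, for both soft and do interventions (Theorem 4.1). The algorithm needs no observational data and is not told $K$, the targets or the causal order. Its dependence on $\epsilon$ and $\delta$ is optimal. Second, the same theorem covers repeated and multi-node interventions. Its exponent depends only on a combinatorial parameter, the *overlap*, which equals one in the model of [1], and we show that such a dependence is unavoidable (Proposition 4.2). Finally, for nondegenerate noise, we attain the Cramér–Rao bound to first order after polynomially many samples and give a finite-sample guarantee for causal discovery (Corollaries 4.3 and 4.4).

## 2 Prior Work

**Mixtures of DAGs and interventions.** The closest result is Theorem 4.1 of [1], and we know of no later work that lifts its restriction on $K$. Kumar and Sinha [4] disentangle interventions on a given causal Bayesian network. Saeed et al. [5] and Varıcı et al. [6] recover graphical information from mixtures of DAGs. Suhr et al. [7] prove generic identifiability of anomaly probabilities in a related Gaussian model.

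**Learning mixtures of Gaussians.** For fixed $K$, parameters can be learned in polynomial time [2, 3]. For growing $K$ and general covariances, the algorithm of Ge et al. [8] and the power-sum decompositions of [9, 10] assume smoothed or nondegenerate parameters. Single-node interventions are far from generic: any two of their covariances differ by a matrix of rank at most four.

We borrow several tools from this literature. Liu and Moitra [11] eliminate a constant number of components by applying first-order differential operators, raised to doubling powers, to a generating function. Our Lemma A.2 is a version of their device. In [12] they correct rough Gaussian estimates by polynomial factors. Garg et al. [9] use spaces of differential operators for decomposition, and Kalai et al. [13] match one-dimensional estimates along nearby directions. What is new here is the use of the causal order to eliminate unboundedly many components at constant degree, together with a way to remove components one at a time without accumulating error.

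**Causal discovery with unknown targets.** UT-IGSP [14] learns an interventional Markov equivalence class from datasets that are already separated. Kumar et al. [1] combined it with their theorem to obtain consistency from mixed data.

## 3 Notation and Preliminaries

**Notation.** For a vector, matrix or polynomial, $\|\cdot\|$ is the Euclidean norm of its entries or coefficients. For a power series $\Phi$ in $t=(t_1,\dots,t_n)$, $\|\Phi\|_D$ is the norm of its part of degree at most $D$. We write $\partial_u=\sum_j u_j\partial_{t_j}$ and $t_{>i}=(t_{i+1},\dots,t_n)$.

**Linear Gaussian SEMs.** Number the nodes in a causal order. This numbering is used only in the analysis. A *mechanism* at node $i$ is a triple $\theta=(a,\mu,\sigma)$, where $a$ is supported on $\{1,\dots,i-1\}$ and $\sigma\ge0$ is a variance. It stands for the equation
$$V_i=a^TV+U_i,\qquad U_i\sim\mathcal N(\mu,\sigma).$$
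An SEM consists of one mechanism per node, with independent noises. We call the mechanisms $\theta_1,\dots,\theta_n$ of the observational SEM the *baseline*.

**Interventions.** Intervention $k$ is an SEM with mechanisms $\theta_{ki}=(a_{ki},\mu_{ki},\sigma_{ki})$. Its target set is $I_k=\{i:\theta_{ki}\ne\theta_i\}$, and its mechanisms at these nodes are called *modified*. This covers soft, shift and stochastic interventions, as well as do interventions ($a_{ki}=0$, $\sigma_{ki}=0$). Let $A_k$ be the matrix with rows $a_{ki}^T$ and let $\mathbb P_k=\mathcal N(m_k,S_k)$ be the law of $V$.

**Generating functions and operators.** An *exponent* is a polynomial of degree at most two with no constant term. The moment generating function of $\mathbb P_k$ is $e^{Q_k}$, where $Q_k(t)=m_k^Tt+\frac12t^TS_kt$.

Let $\mathcal W_d$ be the space of operators of degree at most $d$, that is, the span of the $t^\alpha\partial^\beta$ with $|\alpha|+|\beta|\le d$. We give it the coefficient norm. For $L\in\mathcal W_d$ and an exponent $Q$,
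$$L[Q]:=e^{-Q}L(e^Q)$$
is a polynomial of degree at most $d$. Passing from a measure in $v$ to its generating function turns multiplication by $v_j$ into $\partial_{t_j}$ and turns $\partial_{v_j}$ into multiplication by $-t_j$. In this way we also regard operators written in $v$ as elements of $\mathcal W_d$.

**Polynomial factors.** Section 4 introduces an overlap $r$ and a scale $\Lambda\ge\max(n,2)$. We write $x\lesssim y$ for $x\le\Lambda^Cy$, and $x\asymp y$ if also $y\lesssim x$. Here $C$ depends only on $r$, on the degrees involved, and on the constants implicit in the hypotheses. An object is *bounded* if its norm is $\lesssim1$. A number is *small enough* if it is at most $\Lambda^{-C}$ for a sufficiently large such $C$. All these constants end up being functions of $r$, and they are built into the algorithm. Running time counts arithmetic operations and comparisons on real numbers.

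## 4 Problem Formulation and Main Results

### 4.1 Learning a Mixture of Interventions

We observe independent samples from
$$\mathbb P_{mix}=\sum_{k=1}^K\pi_k\mathbb P_k,$$
where the $K$ interventions are distinct. The baseline may or may not be among them.

**Definition 4.1 (Overlap).** The mixture has *overlap at most $r$*, for an integer $r\ge1$, if both of the following hold.

1. At each node, at most $r$ distinct modified mechanisms occur.
2. For any $r$ modified mechanisms at $r$ distinct nodes, at most $r$ components use all of them.

The mixtures of [1] consist of single-node interventions with distinct targets, possibly together with the baseline, so they have overlap one. The overlap is at most $r$ whenever each node is targeted by at most $r$ components, however large the target sets are. It is also at most $r$ when condition 1 holds and every component has at most $r$ targets. In that case $K$ can be of order $n^r$.

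**Assumption 4.1 (Scale).** For a known $\Lambda\ge\max(n,2)$:

1. All mechanisms, means $m_k$ and covariances $S_k$ have norm at most $\Lambda$. All weights $\pi_k$ and all baseline variances are at least $1/\Lambda$.
2. Distinct mechanisms at the same node, the baseline included, are at distance at least $1/\Lambda$.
3. Either $|I_k|\le1$ for all $k$ (the *atomic case*), or $\sigma_{ki}\ge1/\Lambda$ for all $k,i$ (the *nondegenerate case*).

Every mixture of effective interventions considered in [1] satisfies this for some $\Lambda$. The same quantities govern the bound in [1]: the parameter radius and the smallest weight enter through [2], and the effect sizes and baseline variances through their separation lemma. Note that $K\le\Lambda$.

**Theorem 4.1 (Learning any number of interventions).** For every $r$ there are a constant $C(r)$ and an algorithm with the following guarantee. Let $\mathbb P_{mix}$ have overlap at most $r$ and satisfy Assumption 4.1, and let $\epsilon,\delta\in(0,1/3]$. Given $\Lambda,\epsilon,\delta$ and
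$$N=\big\lceil\Lambda^{C(r)}\epsilon^{-2}\log(1/\delta)\big\rceil$$
samples, the algorithm runs in time $\Lambda^{C(r)}N$. With probability at least $1-\delta$, it outputs exactly $K$ triples which, after relabeling, satisfy
$$\sum_{k=1}^K\Big(\|\hat m_k-m_k\|^2+\|\hat S_k-S_k\|^2+|\hat\pi_k-\pi_k|^2\Big)\le\epsilon^2 .$$

Taking $r=1$ gives the main theorem of [1] without the hypothesis that $K$ is fixed. The factor $\epsilon^{-2}\log(1/\delta)$ is already needed for the mean of one Gaussian. The next result shows that $C(r)\ge r-2$, and that neither condition in Definition 4.1 can be dropped.

**Proposition 4.2 (Overlap is necessary).** Let $\Lambda\ge2^r$, $\epsilon=1/(3\Lambda)$ and $\delta=1/3$. Any estimator with the accuracy guarantee of Theorem 4.1 needs at least $(2\Lambda)^r/3$ samples. This holds for mixtures with at most one modified mechanism per node, and it also holds for atomic mixtures.

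In the nondegenerate case, the constant $C(r)$ need not affect the leading term of the error. Let $\vartheta$ list the free parameters: the means, the upper triangles of the covariances and $K-1$ weights. Let $\ell_N$ be the average log-likelihood and $\mathcal F$ the Fisher information of one sample.

**Corollary 4.3 (Efficiency).** In the nondegenerate case, let $\tilde\vartheta$ result from one Newton step on $\ell_N$, started at the estimate of Theorem 4.1 with the best accuracy that $N$ allows. There is $C'=C'(r)$ such that for $N\ge\Lambda^{C'}/\delta$, with probability at least $1-\delta$ and after relabeling,
$$\big\|\tilde\vartheta-\vartheta-\mathcal F^{-1}\nabla\ell_N(\vartheta)\big\|\le\frac{\Lambda^{C'}}{\delta N}.$$

The term $\mathcal F^{-1}\nabla\ell_N(\vartheta)$ has mean zero and covariance $\mathcal F^{-1}/N$, which is the Cramér–Rao bound of the instance.

### 4.2 Causal Discovery with a Mixture of Interventions

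Algorithms such as UT-IGSP ask two kinds of question: whether two variables are conditionally independent given a set of others, and whether a variable has the same conditional law in two components.

**Corollary 4.4 (Exact tests from mixed data).** In the nondegenerate case, suppose that every nonzero partial correlation in every component has absolute value at least $1/\Lambda$. Suppose also that, for every variable and conditioning set, the regression parameters (slopes, intercept and residual variance) in any two components are either equal or at distance at least $1/\Lambda$. Then $\Lambda^{O_r(1)}\log(1/\delta)$ samples suffice to answer all questions of both kinds correctly, simultaneously, with probability at least $1-\delta$.

*Proof.* The matrix $S_k^{-1}=(I-A_k)^T\mathrm{diag}(\sigma_{ki}^{-1})(I-A_k)$ is bounded, so all principal submatrices of $S_k$ have bounded inverses. Near the truth, the tested quantities are therefore $\Lambda^{O(1)}$-Lipschitz in $(m_k,S_k)$, uniformly in the conditioning set. Apply Theorem 4.1 with $\epsilon$ small enough and threshold at $1/(2\Lambda)$. ∎

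## 5 Proof Sketch of Theorem 4.1

This section states four lemmas and the algorithm. Complete proofs are in Appendix A.

The samples give us the low-degree coefficients of $M=\sum_k\pi_ke^{Q_k}$. Distinct exponents satisfy $\|Q_k-Q_l\|\ge\gamma$ for a known $\gamma\gtrsim1$ (Lemma A.3), which is the pairwise separation used in [1]. Our first lemma separates all components at once, at a degree that does not depend on $K$.

**Lemma 5.1 (Joint independence).** For every $b$ there is $D_0=D_0(r,b)$ such that all polynomials $p_k$ of degree at most $b$ satisfy
$$\max_k\|p_k\|\lesssim\Big\|\sum_kp_ke^{Q_k}\Big\|_{D_0}.$$
The same holds for any subfamily of the $Q_k$ together with one further bounded exponent $Q_*$ at distance $\gtrsim1$ from that subfamily. Both statements survive a small enough perturbation of the exponents.

We find the components one at a time. Simply subtracting each estimate could amplify the error in each of the $K$ rounds. Instead we project away all low-degree polynomial multiples of the estimates, so that their errors enter only at a high order $J$.

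Let $d$ be the degree supplied by Lemma 5.3 below. Fix an integer $J\ge2$ and a small enough $\zeta$, and put
$$D=D_0(r,2d+2J+1)+d+1,\qquad\eta=\zeta^J.$$
Suppose we have $\hat M$ with $\|\hat M-M\|_{D+d}\le\eta$. Suppose also that for a set $F$ of components we have exponents with $\|\hat Q_k-Q_k\|\le\zeta$. Let $R$ be the set of remaining components and $M_R=\sum_{k\in R}\pi_ke^{Q_k}$. On series truncated at degree $D$, let $\Pi$ be the projection onto the orthogonal complement of
$$\Big\{\sum_{k\in F}p_ke^{\hat Q_k}:\deg p_k\le d+2J\Big\}.$$
We can compute the Euclidean norm $\rho$ on $\mathcal W_d$ given by $\rho(L)^2=\|\Pi L\hat M\|_D^2+\eta^2\|L\|^2$.

**Lemma 5.2 (Residual norm).** For $L\in\mathcal W_d$ we have $\|\Pi L(\hat M-M_R)\|_D\lesssim\eta\|L\|$. With an empty maximum read as zero,
$$\rho(L)\asymp\max_{k\in R}\|L[Q_k]\|+\eta\|L\|.\tag{1}$$

Thus $\rho$ tests whether an operator annihilates every remaining component. At the last node where these components disagree, they fall into at most $r+1$ classes, and each class is annihilated by one first-order operator. We learn such an operator by one-dimensional searches and use it to discard a whole class. After at most $r^2$ such steps, only a constant number of components survive. Since the causal order is unknown, we try every node and obtain a list.

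**Lemma 5.3 (Candidates).** There are $d$ and $c_1\in(0,1]$, depending only on $r$, with the following property. Let $R\ne\emptyset$, and let $\rho$ be a Euclidean norm on $\mathcal W_d$ satisfying (1) with $\eta$ small enough. In time $(\Lambda/\eta)^{O(1)}$ one can compute from $\rho$ a list of bounded exponents such that, for some $k\in R$:

1. the list contains a $Q$ with $\|Q-Q_k\|\lesssim\eta^{c_1}$, and
2. some bounded $L\in\mathcal W_d$ satisfies $LM_R=e^{Q_k}$.

To recognize a true component, we test whether an operator can produce it from the mixture:
$$\mathrm{score}(Q)^2=\min_{L\in\mathcal W_d}\Big(\|\Pi(L\hat M-e^Q)\|_D^2+\eta^2\|L\|^2\Big).$$

**Lemma 5.4 (Selection).** Among the candidates at distance at least $\gamma/2$ from every $\hat Q_l$, $l\in F$, let $Q$ have the least score. Then $Q$ exists and $\|Q-Q_k\|\lesssim\eta^{c_2}$ for some $k\in R$, where $c_2=c_1/(2d+2)^3$.

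The constant $c_2$ does not depend on $J$. With $J\ge2/c_2$, the new estimate has error $\lesssim\zeta^2$, so it is at least as accurate as we assumed the old ones to be.

**Algorithm 1.**

1. Compute $\hat M$ by median of means, and start with no exponents found.
2. While $\rho(1)^2>\eta$, form the list of Lemma 5.3, add the exponent selected in Lemma 5.4, and recompute $\Pi$ and $\rho$.
3. Repeat $O(\log(\Lambda/\epsilon))$ times: minimize $\|\hat M-\sum_kp_ke^{\hat Q_k}\|_D$ over polynomials $p_k$ of degree at most two, set $\hat\pi_k=p_k(0)$, and add $p_k/p_k(0)-1$ to $\hat Q_k$.
4. Return the $\hat\pi_k$ and the means and covariances read from the $\hat Q_k$.

## 6 Conclusion

A mixture of unknown single-node interventions with distinct targets on a linear Gaussian SEM can be learned in polynomial time, however many nodes are targeted. For more general interventions, the degree of the polynomial is controlled by how much the interventions overlap, and it does not depend on their number.

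## 7 Limitations and Future Work

Our results are theoretical. The constant $C(r)$ is very large, even for $r=1$, and far from the lower bound $r-2$, so Algorithm 1 is not practical as written. Zero noise variances are allowed only in the atomic case, which leaves multi-node do interventions open. Corollary 4.4 bounds the samples needed for causal discovery, but not the time spent searching over graphs. Nonlinear mechanisms and non-Gaussian noise also remain to be treated.

## Appendix A: Missing Proofs

### A.1 Polynomials and first-order operators

Spaces of polynomials or operators of fixed degree have dimension $\lesssim1$. Hence products, derivatives and bounded substitutions increase norms by factors $\lesssim1$. Let $\Gamma_b$ be the set of nonnegative integer vectors with coordinate sum at most $b$.

**Lemma A.1.** Let $p$ and $p'$ be polynomials of degree at most $b$.

- **(P1)** Values on $\Gamma_b$ determine a unique polynomial of degree at most $b$, and $\|p\|\asymp\max_{y\in\Gamma_b}|p(y)|$.
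- **(P2)** $\|pp'\|\asymp\|p\|\,\|p'\|$.
- **(P3)** If $Q$ is a bounded exponent and $D\ge b$, then $\|pe^Q\|_D\asymp\|p\|$.
- **(P4)** If $u$ is bounded and $g$ is bounded and affine, then $\|(\partial_u+g)p\|\gtrsim\|g\|^{(b+1)^2}\|p\|$.

*Proof.* (P1) is Newton's forward-difference formula $p(y)=\sum_{\alpha\in\Gamma_b}\Delta^\alpha p(0)\binom y\alpha$.

For the lower bound in (P2), pick a monomial with the largest absolute coefficient in each factor, and set all variables outside these two monomials to zero. At most $2b$ variables remain. There the bound follows by compactness, since a product of nonzero polynomials is nonzero.

For (P3), multiply by $e^{-Q}$.

For (P4), let $\|p\|=1$ and $w=(\partial_u+g)p$, and let subscripts denote homogeneous parts. Then
$$w_{j+1}=g_1p_j+g_0p_{j+1}+\partial_up_{j+2}.$$
By (P2) and downward induction, $\|g_1\|^{b+1-j}\|p_j\|\lesssim\|w\|$. Hence $\|g_1\|^{b+1}\lesssim\|w\|$. Since $\partial_u^{b+1}p=0$, we also have
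$$g_0^{b+1}p=\sum_{j=0}^bg_0^{b-j}(-\partial_u)^j(w-g_1p).$$
Therefore $|g_0|^{b+1}\lesssim\|w\|+\|g_1\|\lesssim\|w\|^{1/(b+1)}$. ∎

Following [11], for operators $X_1,\dots,X_h$ of degree at most one define
$$\langle X_1,\dots,X_h\rangle_b=X_h^{2^{h-1}(b+1)}\cdots X_2^{2(b+1)}X_1^{b+1}.$$
The empty product is the identity.

**Lemma A.2 (Elimination).** Let $Q,X_1,\dots,X_h$ be bounded, $\deg p\le b$ and $b^*=2^h(b+1)$. Write $\langle X_1,\dots,X_h\rangle_b(pe^Q)=p'e^Q$. The operator and $p'$ both have degree less than $b^*$. If some $X_l[Q]=0$, then $p'=0$. In general,
$$\|p'\|\gtrsim\big(\min_l\|X_l[Q]\|\big)^{(b^*)^3}\|p\|.$$

*Proof.* If $X$ has derivative part $\partial_u$, then $X(pe^Q)=\big((\partial_u+X[Q])p\big)e^Q$. Just before the power of $X_l$ is applied, the polynomial factor has degree less than $2^{l-1}(b+1)$. If $X_l[Q]=0$, that power differentiates it to zero. The lower bound follows from fewer than $b^*$ applications of (P4). ∎

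For exponents $Q,Q'$, let $X_{Q'|Q}=\partial_{t_j}-\partial_{t_j}Q'$, where $j$ maximizes $\|\partial_{t_j}(Q-Q')\|$. Then
$$X_{Q'|Q}[Q']=0,\qquad\|X_{Q'|Q}[Q]\|\gtrsim\|Q-Q'\|.$$

To a mechanism $\theta=(a,\mu,\sigma)$ at node $i$ we attach the operator from Stein's identity,
$$Y_\theta=\sigma\partial_{v_i}+v_i-a^Tv-\mu=\partial_{t_i}-\partial_a-\mu-\sigma t_i.$$
Write $Q^{(i)}$ for $Q$ with $t_{>i}$ set to zero.

**Lemma A.3.** We have $Y_{\theta_{ki}}[Q_k^{(i)}]=0$. If $i\in I_k$ and $\theta\ne\theta_{ki}$ is the baseline or a modified mechanism at $i$, then $\|Y_\theta[Q_k^{(i)}]\|\gtrsim1$. Consequently $\|Q_k-Q_l\|\ge\gamma$ for all $k\ne l$, for some $\gamma=\Lambda^{-O(1)}$.

*Proof.* Put $z=(I-A_k)^{-T}t$, and let $\mathbf e_j$ be the $j$th unit vector. The structural equations give
$$(\mathbf e_j-a_{kj})^T(m_k+S_kt)=\mu_{kj}+\sigma_{kj}z_j.\tag{2}$$
If $t_{>i}=0$, then $z_{>i}=0$ and $z_i=t_i$. For such $t$,
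$$Y_\theta[Q_k^{(i)}]=(a_{ki}-a)^T(m_k+S_kt)+(\mu_{ki}-\mu)+(\sigma_{ki}-\sigma)t_i=:g.$$
This proves the first claim.

If $i\in I_k$, then $\sigma_{kj}\ge1/\Lambda$ for all $j<i$, in both the atomic and the nondegenerate case. So the covariance $S'$ of $V_{<i}$ under $\mathbb P_k$ has a bounded inverse. The coefficients of $t_{<i}$ in $g$ form the vector $S'(a_{ki}-a)$, which gives $\|a_{ki}-a\|\lesssim\|g\|$. The constant term and the coefficient of $t_i$ then give $\|\theta_{ki}-\theta\|\lesssim\|g\|$. This proves the second claim.

Finally, let $k$ and $l$ differ at node $i$, where without loss of generality $i\in I_k$. The polynomial $Y_{\theta_{li}}[Q_k^{(i)}]-Y_{\theta_{li}}[Q_l^{(i)}]$ has norm $\gtrsim1$. It is a derivative of $(Q_k-Q_l)^{(i)}$ in a bounded direction. ∎

### A.2 Proof of Lemma 5.1

Let $\Phi$ be the sum, including the term $p_*e^{Q_*}$ if there is one. Call $\min(r,|I_k|)$ the *level* of component $k$. We bound $\|p_k\|$ by downward induction on the level.

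Fix $k$, and choose $W\subseteq I_k$ whose size is the level of $k$. Call another component of the subfamily a *rival* if it agrees with $k$ at every node of $W$.

If $|W|=r$, there are at most $r-1$ rivals, by Definition 4.1. If $|W|<r$, then $W=I_k$, so every rival has a strictly larger target set and a higher level. In this second case we subtract the rivals' terms from $\Phi$. By induction, this increases $\|\Phi\|_{D'}$ by a factor $\lesssim1$ for each sufficiently large $D'$.

Now apply $\langle X_{Q_l|Q_k}\rangle_b$, where $l$ ranges over the remaining rivals and over $*$ if present. By Lemma A.2, their terms vanish and the polynomial factor of $k$ keeps norm $\gtrsim\|p_k\|$. Every other surviving component disagrees with $k$ somewhere in $W$.

Process the nodes $i\in W$ in decreasing order. Before node $i$, the series has the form $\sum_lf_le^{Q_l^{(j)}}$, with $j\ge i$ (initially $j=n$) and $\deg f_l\le b'$ for some $b'$ depending only on $r$ and $b$. Perform two operations.

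1. *Delete every monomial whose total degree in $t_{>i}$ exceeds $b'$.* Each monomial of $Q_l^{(j)}-Q_l^{(i)}$ involves these variables, and $Q_l^{(i)}$ does not. So the result is $\sum_lf_l'e^{Q_l^{(i)}}$, where $f_l'$ is a polynomial of degree at most $3b'$. In each term the coefficients of total degree at most $b'$ are unchanged, so (P3) gives $\|f_k'\|\gtrsim\|f_k\|$.
2. *Apply $\langle Y_\theta\rangle_{3b'}$, where $\theta$ ranges over the at most $r$ mechanisms at $i$ other than $\theta_{ki}$.* By Lemmas A.2 and A.3, this removes every component that disagrees with $k$ at $i$. The factor of $k$ keeps norm $\gtrsim\|f_k'\|$.

At the end only the term of $k$ is left, and its factor has norm $\gtrsim\|p_k\|$. The number of operations and their degrees are bounded in terms of $r$ and $b$. Deleting monomials does not increase $\|\cdot\|_{D'}$, and a bounded $L\in\mathcal W_j$ satisfies $\|L\Psi\|_{D'}\lesssim\|\Psi\|_{D'+j}$. By (P3), $\|p_k\|\lesssim\|\Phi\|_{D_0}$ for a suitable $D_0(r,b)$. There are only $r+1$ levels, so the constants do not depend on $K$.

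Subtracting all these terms from $\Phi$ bounds $\|p_*\|$ as well. Lastly, moving each exponent by at most $\zeta$ changes $\|\Phi\|_{D_0}$ by $\lesssim\zeta\max_k\|p_k\|$. This is absorbed into the left side when $\zeta$ is small enough. ∎

### A.3 Proof of Lemma 5.2

For $k\in F$, write $Le^{Q_k}=L[Q_k]\,e^{Q_k-\hat Q_k}e^{\hat Q_k}$ and expand the middle factor in powers of $Q_k-\hat Q_k$. The powers below $J$ contribute $e^{\hat Q_k}$ times a polynomial of degree at most $d+2J$, which $\Pi$ removes. The remainder has $\|\cdot\|_D\lesssim\zeta^J\|L\|$. Together with $\|\hat M-M\|_{D+d}\le\eta$, this proves the first claim.

Next,
$$\|\Pi LM_R\|_D=\min_{\deg p_k\le d+2J}\Big\|\sum_{k\in R}\pi_kL[Q_k]e^{Q_k}+\sum_{k\in F}p_ke^{\hat Q_k}\Big\|_D.$$
This is $\lesssim\max_{k\in R}\|L[Q_k]\|$, by taking all $p_k=0$. It is $\gtrsim$ the same quantity, by Lemma 5.1 and $\pi_k\ge1/\Lambda$. Now (1) follows. ∎

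### A.4 Two auxiliary lemmas

The first lemma recovers a multivariate exponent from tests along lines. In it, $s$ is a scalar variable and $y$ is a parameter of dimension at most $n$.

**Lemma A.4 (Reading an exponent).** Fix $h$ and $b$, and let $b^*=2^h(b+1)$. Consider the following unknown bounded objects:

- a polynomial $q(s,y)=q_1(y)s+q_2(y)s^2$ with $\deg q_1,\deg q_2\le2$;
- a polynomial $f(s,y)$ of degree at most $b$ with $\|f\|\gtrsim1$;
- at most $h$ operators $Z_l=\tau_l\partial_s+\lambda_l(s,y)$, where $\tau_l$ is a constant and $\lambda_l$ has degree at most one in $s$ and at most two in $y$.

Assume that $Z_1=\partial_s-\partial_sq$, and that $g_l:=\tau_l\partial_sq+\lambda_l$ has norm $\gtrsim1$ for $l\ge2$. Let $Z^y$ be $\langle Z_1,Z_2,\dots\rangle_b$ evaluated at $y$.

Suppose that for each $y$ with $\|y\|\le2b+4h+1$ we can compute, in time $\Lambda^{O(1)}$, a space $\mathcal O_y\ni Z^y$ of operators in $s$ of degree at most $b^*$ and a Euclidean norm $\rho_y$ on it, such that

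- **(a)** $\big\|\big(e^{-q}E(fe^q)\big)(\cdot,y)\big\|+\xi\|E\|\lesssim\rho_y(E)$ for all $E\in\mathcal O_y$;
- **(b)** $\rho_y(Z^y)\lesssim\xi$.

If $\xi$ is small enough, then in time $(\Lambda/\xi)^{O(1)}$ we can list bounded polynomials, one of which is at distance $\lesssim\xi^c$ from $q$, where $c=(b^*)^{-3}$.

*Proof.* By (P1) and (P2), the polynomial
$$y\mapsto\|f(\cdot,y)\|^2\prod_{l\ge2}\|g_l(\cdot,y)\|^2$$
is $\gtrsim1$ at some $y_0\in\Gamma_{2b+4h}$. Each factor is bounded, so each is $\gtrsim1$ at $y_0$, and hence on a ball of radius $\gtrsim1$ around $y_0$. We take this radius to be at most one, and call the points of the ball *good*.

Take a grid of mesh $\xi$ in the constant-dimensional space of pairs $(\tilde f,\tilde q)$, where $\tilde f(s)$ has degree at most $b$ and $\tilde q(s)$ is an exponent. Keep the pairs with $\Lambda^{-C}\le\|\tilde f\|\le\Lambda^C$ and $\|\tilde q\|\le\Lambda^C$. *Accept* a pair at $y$ if
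$$\|e^{-\tilde q}E(\tilde fe^{\tilde q})\|\le\Lambda^{C'}\rho_y(E)\quad\text{for all }E\in\mathcal O_y.$$
This is a positive semidefiniteness test on a matrix of constant size. Rounding a pair to the grid changes the left side by $\lesssim\xi\|E\|$. So by (a), for suitable $C$ and $C'$, the rounding of $(f(\cdot,y),q(\cdot,y))$ is accepted at every good $y$.

Conversely, take $E=Z^y$. By (b) and Lemma A.2, every accepted pair satisfies
$$\min_l\|\tau_l\partial_s\tilde q+\lambda_l(\cdot,y)\|\lesssim\xi^c.$$
There is $\kappa\gtrsim1$ such that the terms with $l\ge2$ are $\gtrsim1$ whenever $y$ is good and $\|\tilde q-q(\cdot,y)\|\le\kappa$. Since $\xi$ is small enough, the minimum is then attained at $l=1$. Thus for accepted pairs at good points,
$$\|\tilde q-q(\cdot,y)\|\le\kappa\quad\Longrightarrow\quad\|\tilde q-q(\cdot,y)\|\lesssim\xi^c.\tag{3}$$

Choose $\omega\gtrsim1$ so that every $y\in y_0+\omega\Gamma_2$ is good and has $\|q(\cdot,y)-q(\cdot,y_0)\|\le\kappa/8$. The algorithm tries every $y_0\in\Gamma_{2b+4h}$ and every grid exponent $\tilde q_0$. At each point of $y_0+\omega\Gamma_2$ it picks an accepted pair with $\|\tilde q-\tilde q_0\|\le\kappa/2$, abandoning the attempt if there is none. It then interpolates the two coefficients of $\tilde q$ by quadratics in $y$.

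For the correct $y_0$, with $\tilde q_0$ the rounding of $q(\cdot,y_0)$, all these choices exist and (3) applies to each of them. By (P1), the interpolation error is $\lesssim\omega^{-2}\xi^c\lesssim\xi^c$. ∎

The second lemma handles singular components, such as do interventions. For a polynomial $w(v)$, the generating function of the signed measure $w\mathbb P_k$ is $w[Q_k]e^{Q_k}$.

**Lemma A.5.** Let $\deg w\le b$. Suppose that a set $G$ of components contains either one whose variances are all at least $1/\Lambda$, or $b+1$ single-node interventions with distinct targets. Then $\|w\|\lesssim\max_{k\in G}\|w[Q_k]\|$.

*Proof.* We have $\mathbb E_kw^2=\sum_\alpha w_\alpha\mathbb E_k[V^\alpha w]\lesssim\|w\|\,\|w[Q_k]\|$. So it suffices to show $\|w\|^2\lesssim\max_{k\in G}\mathbb E_kw^2$. In the noise coordinates $u=(I-A_k)v$, the Hermite expansion in $u_j$ gives
$$\mathbb E_k(\partial p/\partial u_j)^2\le(b/\sigma_{kj})\,\mathbb E_kp^2\qquad(\deg p\le b,\ \sigma_{kj}>0).\tag{4}$$

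We claim that there are linear coordinates $x$, with bounded change of basis in both directions, such that for every $|\alpha|\le b$ some $k\in G$ satisfies
$$|\mathbb E_k\partial_x^\alpha w|^2\lesssim\mathbb E_kw^2.$$
In the first case take $x=v$ and iterate (4).

In the second case, let $j_k$ be the target of the chosen component $k$. Put $x_{j_k}=v_{j_k}-a_{kj_k}^Tv$, and $x_j=v_j$ at all other nodes. Then $x=(I-A')v$, where $A'$ is strictly triangular with at most $b+1$ nonzero rows. So $(A')^{b+2}=0$, and $(I-A')^{-1}$ is bounded. Given $\alpha$, choose $k$ with $\alpha_{j_k}=0$. For $j\ne j_k$, the derivative $\partial/\partial x_j$ annihilates $x_{j_k}=u_{j_k}$. It is therefore a bounded combination of the $\partial/\partial u_{j'}$ with $j'\ne j_k$. These noises have baseline variances, so iterating (4) proves the claim.

Finally, $\mathbb E_k\partial_x^\alpha w$ equals $\alpha!$ times the coefficient of $x^\alpha$ in $w$, plus a bounded combination of coefficients of higher degree. Downward induction on $|\alpha|$ bounds all the coefficients. ∎

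### A.5 Proof of Lemma 5.3

Set
$$b_1=2^{r^2},\quad d_1=2^{r+1}(b_1+1),\quad h_0=r(2d_1+2),\quad b_2=2b_1,\quad d_2=2^{h_0}(b_2+1),$$
and let $d=4d_2$ and $c=d_2^{-3}$. We first describe a sequence of exact operators, and then show how the algorithm approximates it.

**Step 1: Narrowing the set of components.** We maintain a bounded operator $T$ and a nonempty $R'\subseteq R$ such that
$$T[Q_k]=0\ \text{ for }k\in R\setminus R',\qquad\|T[Q_k]\|\gtrsim1\ \text{ for }k\in R'.\tag{5}$$
Start with $T=1$ and $R'=R$. While $|R'|>h_0$, perform round $j=0,1,\dots$ as follows.

Let $i$ be the last node at which the members of $R'$ disagree. Let $\theta=(a,\mu,\sigma)$ be the baseline mechanism at $i$ if some member uses it, and otherwise any mechanism that a member uses there. Let $G\subsetneq R'$ be the set of its users. The round will remove $G$.

In the atomic case, two components never share a modified mechanism. So all members of $R'$ use the baseline after $i$, and at most $r$ of them target $i$. Hence $\theta$ is the baseline and there is only one round. Moreover $|G|\ge r(2d_1+1)+1$, so $G$ contains $2d_1+1$ single-node interventions with distinct targets.

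In the nondegenerate case, $i$ never increases and each node takes at most $r$ rounds. Once a node is left, the survivors share a modified mechanism there. After $r$ nodes have been left, Definition 4.1 gives $|R'|\le r$. So there are at most $r^2$ rounds.

In both cases Lemma A.5 applies to $G$ with degree $2d_1$. Also, $\theta$ and the common mechanisms after $i$ have variance at least $1/\Lambda$. So the quadratic
$$\chi(v)=-\sum_{i'>i}\frac{(v_{i'}-a_{ki'}^Tv-\mu_{ki'})^2}{2\sigma_{ki'}}$$
is bounded, and it is the same for all $k\in R'$. For a mechanism $\theta'=(a',\mu',\sigma')$ at $i$, define the first-order operator
$$X_{\theta'}=Y_{\theta'}-\sigma'\,\frac{\partial\chi}{\partial v_i}.$$
By (2), for $k\in R'$,
$$X_{\theta'}[Q_k]=Y_{\theta'}[Q_k]-\sigma'(A_k^Tz)_i.$$
For $\theta'=\theta_{ki}$ this equals $\sigma'\big(z_i-t_i-(A_k^Tz)_i\big)=0$. For general $\theta'$, setting $t_{>i}=0$ turns it into $Y_{\theta'}[Q_k^{(i)}]$. Every $k\in R'\setminus G$ has $i\in I_k$, so Lemma A.3 gives $\|X_\theta[Q_k]\|\gtrsim1$ for these $k$.

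Replace $T$ by $(X_\theta/\sigma)^{2^j}T$ and $R'$ by $R'\setminus G$. Before round $j$ we have $\deg T<2^j$, so Lemma A.2 shows that (5) is preserved. Throughout, $\deg T<b_1$.

**Step 2: Norms along lines.** Suppose we know $\hat T\in\mathcal W_{b_1}$ with $\|\hat T-T\|\lesssim\xi$, where $\xi\ge\eta$. By (1) and (5), every $L\in\mathcal W_{d_2}$ satisfies
$$\rho(L\hat T)+\xi\|L\|\asymp\max_{k\in R'}\|(LT)[Q_k]\|+\xi\|L\|.\tag{6}$$

Consider a line in $v$-space or in $t$-space, indexed by $y$ and parametrized by $s$. Let $\mathsf D$ be the derivative along its direction vector. Take expressions $L=\sum_j\phi_j\mathsf D^j$, where the $\phi_j$ are polynomials in all $n$ variables and $\deg\phi_j+j\le b^*$. Restricting the $\phi_j$ to the line gives an operator $L_y$ in $s$, and this restriction respects products. Let $\mathcal O_y$ be the space of all such $L_y$, and define
$$\rho_y(E)^2=\min\Big\{\rho(L\hat T)^2+\xi^2\sum_j\|\phi_j\|^2:\ L_y=E\Big\}.$$
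This is a Euclidean norm, computable by least squares, and $\xi\|E\|\lesssim\rho_y(E)$. By (6), hypotheses (a) and (b) of Lemma A.4 follow from:

- **(a′)** $\big\|\big(e^{-q}L_y(fe^q)\big)(\cdot,y)\big\|\lesssim\max_{k\in R'}\|(LT)[Q_k]\|$ for all such $L$;
- **(b′)** some such $L$ with bounded $\phi_j$ has $L_y=Z^y$ and $(LT)[Q_k]=0$ for all $k\in R'$.

**Step 3: Learning the operator of one round.** Let $T$ and $R'$ be as at the start of the round. Use the lines with $s=v_i$ and $y=(v_{i'})_{i'\ne i}$. Take $h=r+1$ and $b=b_1$, so that $b^*=d_1$. With $T$ written in the variables $v$, put
$$\psi=\chi-\frac{(v_i-a^Tv-\mu)^2}{2\sigma},\qquad q(s,y)=\psi(s,y)-\psi(0,y),\qquad f=e^{-\psi}T(e^\psi).$$
Let $Z_1=X_\theta/\sigma=\partial_s-\partial_sq$. Let the other $Z_l$ be the $X_{\theta'}$ for the other mechanisms used at $i$ by members of $R'$. For these,
$$g_l=(v_i-a'^Tv-\mu')-\frac{\sigma'}{\sigma}(v_i-a^Tv-\mu).$$
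Reading first the coefficient of $v_i$ and then the others shows that $\|g_l\|\gtrsim\|\theta-\theta'\|\gtrsim1$.

For $k\in G$, the conditional density of $V_{\ge i}$ given $V_{<i}$ is a constant multiple of $e^\psi$. The operators $T$ and $L$ differentiate only in $v_{\ge i}$. Therefore
$$T\mathbb P_k=f\,\mathbb P_k,\qquad LT\mathbb P_k=w\,\mathbb P_k,\qquad\text{where }w=e^{-\psi}L(fe^\psi).$$
The first identity and (5) give $\|f\|\gtrsim\|f[Q_k]\|=\|T[Q_k]\|\gtrsim1$. Since $\deg w\le2d_1$, the second identity and Lemma A.5 give $\|w\|\lesssim\max_{k\in G}\|(LT)[Q_k]\|$. The left side of (a′) is $\|w(\cdot,y)\|$, so (a′) holds.

For (b′), take $L=\langle Z_1,Z_2,\dots\rangle_{b_1}$. Each $k\in R'$ has $Z_l[Q_k]=0$ for some $l$, so $(LT)[Q_k]=0$ by Lemma A.2.

Lemma A.4 now gives a list containing $q$ up to error $\lesssim\xi^c$. Here $q$ has total degree at most two, so we discard higher-degree terms from the list. This determines $Z_1$, and hence the next $T$, up to error $\lesssim\xi^c$.

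**Step 4: Learning a surviving component.** Now $|R'|\le h_0$. Fix $k\in R'$. Use the lines $t=sy$, with $h=h_0$ and $b=b_2$, so that $b^*=d_2$. Put
$$q=Q_k(sy),\qquad f=T[Q_k](sy),\qquad Z_l=\partial_s-\partial_s\big(Q_l(sy)\big)\quad(l\in R'),$$
with $k$ listed first. Then $\|f\|=\|T[Q_k]\|\gtrsim1$, and $\|g_l\|\ge\|Q_k-Q_l\|\ge\gamma$ for $l\ne k$.

Condition (a′) holds because $e^{-q}L_y(fe^q)=(LT)[Q_k](sy)$. Condition (b′) holds for $L=\langle\mathsf D-\mathsf DQ_l:l\in R'\rangle_{b_2}$, by Lemma A.2. Since $Q_k(y)=q(1,y)$, Lemma A.4 gives a list containing $Q_k$ up to error $\lesssim\xi^c$. We drop constant terms so that the entries are exponents.

**Step 5: Enumeration.** The algorithm starts from $\hat T=1$ and $\xi=\eta$, and replaces $\xi$ by $\xi^c$ after each round. It tries every number of rounds up to $r^2$, every node in each round, and every entry of each list. It needs no knowledge of $R'$, $G$ or the causal order. There are $(\Lambda/\eta)^{O(1)}$ branches, and one of them follows Step 1. This proves the first assertion with $c_1=c^{r^2+1}$.

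**Step 6: The isolating operator.** Let $L'=\langle X_{Q_l|Q_k}:l\in R'\setminus\{k\}\rangle_{b_1}T\in\mathcal W_{d_2}$. By (5) and Lemma A.2, $L'M_R=pe^{Q_k}$ with $\deg p\le d_2$ and $\|p\|\gtrsim1$. Choose $\alpha$ with $|\partial^\alpha p(0)|\gtrsim1$. By Taylor's formula, the bounded operator
$$L''=\frac1{\partial^\alpha p(0)}\sum_{|\beta|\le d_2}\frac{(-t)^\beta}{\beta!}\,\partial^{\alpha+\beta}\in\mathcal W_{3d_2}$$
maps $p$ to $1$. Conjugation by $e^{Q_k}$ replaces $\partial_{t_j}$ by $\partial_{t_j}-\partial_{t_j}Q_k$, so it preserves degree and boundedness. Hence $L=e^{Q_k}L''e^{-Q_k}L'$ is a bounded element of $\mathcal W_d$ with $LM_R=e^{Q_k}$. ∎

### A.6 Proof of Lemma 5.4

The accurate candidate of Lemma 5.3 passes the distance test, because $\zeta$ is small enough. Using its isolating operator and Lemma 5.2, its score is $\lesssim\eta^{c_1}$. So the selected $Q$ exists and also has score $\lesssim\eta^{c_1}$.

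Let $L$ attain this score. Then $\eta\|L\|\lesssim\eta^{c_1}$, so Lemma 5.2 gives $\|\Pi(e^Q-LM_R)\|_D\lesssim\eta^{c_1}$. Thus there is a series
$$\Phi=e^Q+\sum_{l\in R}p_le^{Q_l}+\sum_{l\in F}p_le^{\hat Q_l},\qquad\|\Phi\|_D\lesssim\eta^{c_1},$$
with $\deg p_l\le d$ for $l\in R$ and $\deg p_l\le d+2J$ for $l\in F$.

Let $k\in R$ minimize $\|Q-Q_k\|$. Then $\|Q-Q_l\|\ge\gamma/4$ for every $l\ne k$. For $l\in R$ this follows from Lemma A.3, and for $l\in F$ from the distance test.

Apply $X_{Q_k|Q}^{d+1}$ to $\Phi$. By Lemma A.2, the term of $k$ vanishes, and the factor of $e^Q$ has norm $\gtrsim\|Q-Q_k\|^{(2d+2)^3}$. All factors have degree at most $2d+2J+1$, and the new series has $\|\cdot\|_{D-d-1}\lesssim\eta^{c_1}$. Now use Lemma 5.1 for the subfamily without $k$, with $Q_*=Q$. It gives $\|Q-Q_k\|^{(2d+2)^3}\lesssim\eta^{c_1}$. ∎

### A.7 Proof of Theorem 4.1

The constants are chosen in the following order. The overlap $r$ determines $d$, $c_1$ and $c_2$. These determine $J=\lceil2/c_2\rceil$, then $D$, and then all constants implicit in $\lesssim$. Last, take $\zeta=\Lambda^{-C}$ small enough and $\eta=\zeta^J$.

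Put $\nu=\epsilon\eta$. The coefficients of $M$ are $\mathbb E[V^\alpha]/\alpha!$. There are $\lesssim1$ of them up to degree $D+d$, and each $V^\alpha$ has variance $\lesssim1$. So the median-of-means estimator achieves $\|\hat M-M\|_{D+d}\le\nu$ with probability at least $1-\delta$ from $\Lambda^{O(1)}\nu^{-2}\log(1/\delta)$ samples. On this event the rest of the argument is deterministic.

Consider the loop in Algorithm 1, and assume inductively that the exponents found so far are within $\zeta$ of distinct true exponents. By (1), $\rho(1)\gtrsim1$ if $R\ne\emptyset$, and $\rho(1)\lesssim\eta$ otherwise. So the loop continues exactly when $R\ne\emptyset$. By Lemma 5.4, the new exponent is at distance $\lesssim\zeta^2$, and hence at most $\zeta$, from some $Q_k$ with $k\in R$. The loop therefore stops after exactly $K$ passes, with all errors at most $\zeta$.

For the refinement, let $x=\max_k\|\hat Q_k-Q_k\|\le\zeta$. The choice $p_k^*=\pi_k(1+Q_k-\hat Q_k)$ has residual $\lesssim\nu+x^2$, and so does the minimizer $(p_k)$. Lemma 5.1 for the exponents $\hat Q_k$ gives $\|p_k-p_k^*\|\lesssim\nu+x^2$. Since $p_k^*(0)=\pi_k\ge1/\Lambda$, the updated weights and exponents have error at most
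$$\Lambda^{C''}(\nu+x^2)\le\Lambda^{C''}\nu+x/2\le\zeta,$$
where $C''$ does not depend on $\zeta$. After $O(\log(1/\nu))$ iterations all errors are $\lesssim\nu=\epsilon\eta$. As $K\le\Lambda$ and $\eta$ is small enough, the sum of their squares is at most $\epsilon^2$.

Estimating the moments takes time $\Lambda^{O(1)}N$. Each pass of the loop and each refinement takes time $\Lambda^{O(1)}$. ∎

### A.8 Proof of Proposition 4.2

We use the standard parity construction. Let $\mathbb P_+$ and $\mathbb P_-$ be the laws of $x/\Lambda+\mathcal N(0,I_r)$, where $x$ is uniform over the vectors in $\{0,1\}^r$ of even and of odd weight respectively. Both are mixtures of shift interventions on the empty graph, with at most one modified mechanism per node. Both have overlap at most $r$ and satisfy Assumption 4.1. Moreover,
$$\mathbb P_+-\mathbb P_-=2^{1-r}\big(\mathcal N(0,1)-\mathcal N(1/\Lambda,1)\big)^{\otimes r}.$$
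Each factor has $L^1$ norm at most $1/\Lambda$, so the total variation distance is at most $(2\Lambda)^{-r}$.

The mixture $\mathbb P_+$ has a component with mean zero, whereas all means in $\mathbb P_-$ have norm at least $3\epsilon$. So the estimator distinguishes the two with probability at least $2/3$, which forces $N(2\Lambda)^{-r}\ge1/3$.

For the atomic statement, replace each sample by the sum of its coordinates. This cannot increase the total variation distance. The results are mixtures of shift interventions on one node with baseline $\mathcal N(0,r)$, with at most $r$ modified mechanisms and weights at least $2^{1-r}$. The same argument applies. ∎

### A.9 Proof of Corollary 4.3

This is Le Cam's one-step argument [15, §5.7], with polynomial constants supplied by Lemma 5.1.

Let a dot denote differentiation in a unit direction $u$ of parameter space, and let $\ell$ be the log-density. Then $\dot M=\sum_k(\dot\pi_k+\pi_k\dot Q_k)e^{Q_k}$, so Lemma 5.1 gives $\|\dot M\|_{D_0(r,2)}\gtrsim1$. The coefficients of $\dot M$ are $\mathbb E[V^\alpha\dot\ell]/\alpha!$. By Cauchy–Schwarz, $u^T\mathcal Fu=\mathbb E\dot\ell^2\gtrsim1$. Hence $\mathcal F^{-1}$ is bounded.

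On a ball of radius $\gtrsim1$ around $\vartheta$, all weights and covariance eigenvalues are $\gtrsim1$. There, the parameter derivatives of orders one to three of the logarithm of each weighted component density are bounded quadratics in $v$. The derivatives of $\ell$ of orders one to three are polynomials of degree at most three in these, with coefficients that are polynomials in the posterior probabilities. So they are $\lesssim(1+\|v\|)^6$.

Put $x=(\delta N)^{-1/2}$, which is small enough. By Theorem 4.1, run with failure probability $\delta/2$, and Chebyshev's inequality, the following hold together with probability at least $1-\delta$:
$$\|\hat\vartheta-\vartheta\|\lesssim x,\qquad\|\nabla\ell_N(\vartheta)\|\lesssim x,\qquad\|\nabla^2\ell_N(\vartheta)+\mathcal F\|\lesssim x,$$
and $\nabla^3\ell_N$ is bounded on the ball. So $H=\nabla^2\ell_N(\hat\vartheta)$ is invertible and $\|H^{-1}+\mathcal F^{-1}\|\lesssim x$. Taylor's formula gives
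$$\|\nabla\ell_N(\hat\vartheta)-\nabla\ell_N(\vartheta)-H(\hat\vartheta-\vartheta)\|\lesssim x^2.$$
Substituting into $\tilde\vartheta=\hat\vartheta-H^{-1}\nabla\ell_N(\hat\vartheta)$ yields $\|\tilde\vartheta-\vartheta-\mathcal F^{-1}\nabla\ell_N(\vartheta)\|\lesssim x^2$. ∎
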